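# The Exact Noise Threshold for Rigid Motion Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Rigid motion synchronization asks for $n$ elements of $\mathrm{SE}(d)$, given noisy measurements of their relative rotations and translations. We determine how much Gaussian noise this problem can tolerate when the orientations are uniform and the positions are Gaussian. The answer is an explicit curve on which the rotation and translation noise levels are of order $\sqrt n$. At any smaller noise, a new spectral estimator recovers part of both the rotations and the translations, and we compute its limiting error. At any larger noise, no estimator improves on ignoring the data, provided that $d\neq3$. Dimension three is a true exception. There the curve is exact when the translation measurements dominate, can be beaten when the rotation measurements dominate, and is always within 2% of the optimal noise level.

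**Index Terms:** Special Euclidean group synchronization, Spectral method, Phase transition, Information-theoretic limit

## 1. Introduction

A pose in $\mathbb R^d$ is an orientation together with a position, that is, an element of the special Euclidean group $\mathrm{SE}(d)$. In rigid motion synchronization (SE-Sync), one sees noisy copies of the relative poses $G_i^{-1}G_j$ and wants the poses $G_1,\dots,G_n$. The problem underlies pose-graph SLAM and the registration of 3D scans.

Available methods include semidefinite relaxation [2], spectral estimators [1, 3, 4, 5], and iterative refinement [6]. Our starting point is the anchored spectral estimator (ASE) of Zhao, Liu and Yue [1]. For rotation noise $\sigma_1$ and translation noise $\sigma_2$, their error bound requires $\sigma_1+\sigma_2^2\lesssim\sqrt{n/\log n}$. They also observe numerically that using both kinds of measurement beats the two-stage approach, in which the rotations are estimated from the rotation measurements alone. This raises two questions. How much noise can any method tolerate? And exactly how much do the translations contribute?

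For compact groups, the first question has been studied extensively. The thresholds of spectral methods and message passing are described in [7, 8, 9]. For $\mathrm{SO}(2)$, the spectral threshold is known to be optimal among all estimators [10, 11]. For general compact groups, Yang, Wee and Fan [11] prove a variational formula for the mutual information and determine when its uninformative point is locally stable.

These results do not cover $\mathrm{SE}(d)$, where a measurement involves the product of the orientation and the position of the same pose. The general formulas of [12, 13] can be adapted to this setting, and we rely on [13]. However, they leave a sup-inf problem over matrices, and locating the threshold requires a global analysis of that problem.

### 1.1 Contributions

- First, we give an explicit function $\Theta$ of the two noise levels and a spectral estimator that succeeds whenever $\Theta>1$. The admissible translation noise rises from the order $(n/\log n)^{1/4}$ in [1] to the order $\sqrt n$. Moreover, $\Theta$ is the sum of a rotation term and a translation term, which quantifies the advantage over the two-stage approach.

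- Second, we prove that every estimator fails when $\Theta<1$ and $d\ne3$. To our knowledge, no sharp threshold was previously known for SE-Sync, and for $d\ge4$ the result is new even without translations.

- Third, we show that for $d=3$ the optimality of the threshold $\Theta=1$ depends on the ratio $\sigma_1/\sigma_2$. When $\sigma_1<2\sigma_2$, we locate the optimal noise level to within 2%, but not exactly.

### 1.2 Notation

We write $A^*$ for the conjugate transpose, $\|A\|$ and $\|A\|_{\rm F}$ for the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the real Frobenius inner product. We set $\operatorname{skew}A=(A-A^\top)/2$. The all-one vector is $\mathbf 1$, and inequalities between vectors are entrywise. The nearest-point projection onto $\mathrm{SO}(d)$ is $\Pi$. The letters $N,N'$ denote independent standard Gaussian arrays. The dimension $d\ge2$ is fixed, and limits of random quantities are in probability as $n\to\infty$.

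## 2. A Spectral Method for SE-Sync at High Noise

### 2.1 SE-Sync and Its Critical Scaling

Following [1], write $G_i=\begin{pmatrix}R_i^\top&t_i\\0&1\end{pmatrix}$. The observations are

$$S_{ij}=R_iR_j^\top+\sigma_1W_{ij},\qquad s_{ij}=R_i(t_j-t_i)+\sigma_2w_{ij},\qquad i,j\in[n],\tag{2.1}$$

with independent standard Gaussian noise entries. The diagonal terms carry no information, and if they are noiseless, as in [1], the user can add the noise. As in the synthetic experiments of [1], the $R_i$ are uniform on $\mathrm{SO}(d)$ and the $t_i$ are $\mathcal N(0,I_d)$, all independent. Any other isotropic Gaussian law reduces to this one by a change of origin and units.

We hold fixed

$$\lambda=2n/\sigma_1^2\ge0,\qquad\mu=n/\sigma_2^2>0,\qquad\rho=\frac{\mu}{1+\mu},\qquad v=1-\rho,$$

where $\lambda=0$ means that there are no rotation measurements. The threshold function is

$$\Theta(\lambda,\mu)=\begin{cases}\lambda+2\mu\rho+\mu^2,&d=2,\\[2pt] \dfrac{\lambda+2\mu\rho+\mu^2}{d}+\dfrac{\mu^2\rho^2}{d^2},&d\ge3.\end{cases}\tag{2.2}$$

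We measure accuracy, up to a global rigid motion, by

$$\operatorname{corr}(\hat R)=\max_{O\in \mathrm{SO}(d)}\frac1{nd}\sum_i\langle\hat R_i,R_iO\rangle,\qquad \operatorname{err}(\hat t)=\min_{O\in \mathrm{SO}(d),\,c\in\mathbb R^d}\frac1{nd}\sum_i\|\hat t_i-O^\top t_i-c\|^2,$$

where $\hat R_i\in\mathrm{SO}(d)$. The guess $(\hat R_i,\hat t_i)=(I,0)$ has $\operatorname{corr}\to0$ and $\operatorname{err}\to1$. We say that **recovery is impossible** if every estimator, possibly randomized, has $\operatorname{corr}\to0$ and $\operatorname{err}\ge1-o(1)$. Impossibility persists when the noise increases, because the user can add noise.

### 2.2 Calibrated Spectral Estimator

For $d\ge3$, let $\mathbb F=\mathbb R$ and $k=d$. For $d=2$, let $\mathbb F=\mathbb C$ and $k=1$, and replace each vector $x$ by $(x_1+\mathrm ix_2)/\sqrt2$ and each $2\times2$ block $A$ by $(A_{11}+A_{22})/2+\mathrm i(A_{21}-A_{12})/2$. Then (2.1) holds over $\mathbb F^k$ with standard $\mathbb F$-valued Gaussians. This convention is used only for the estimator and its analysis.

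Let $S$ and $s$ be the block matrices with blocks $S_{ij}$ and $s_{ij}$. Let $R$ and $\mathbf t$ stack the $R_i$ and the rows $t_i^*$. With $D=\operatorname{BlkDiag}(\sum_js_{1j},\dots,\sum_js_{nj})$ and $\hat T=D-s$, our data matrix is

$$\Omega=\frac1{\sigma_2^2}\left(\frac{DD^*}{n+\sigma_2^2}-\frac{\hat T\hat T^*}{2n+\sigma_2^2}\right)-\frac{S+S^*}{\sigma_1^2}.\tag{2.3}$$

The rounding step uses deterministic constants. For $h=(a,b)\ge0$ and $m=\sqrt\rho\,N\in\mathbb F^k$, put

$$M=M(m)=aI+\frac{b\,mm^*}{1+bv},$$

$$g_1(h)=1-\mathbb E\operatorname{Tr}(kI+M)^{-1},\qquad g_2(h)=1-\frac v{1+bv}-\frac{\mathbb E\,m^*(kI+M)^{-1}m}{(1+bv)^2}.$$

When $\Theta>1$, we take $h$ to be the unique positive solution of

$$h=\Xi\,g(h),\qquad\Xi=\begin{pmatrix}\lambda&\mu\\\mu&0\end{pmatrix},\tag{2.4}$$

and write $(q,p)=g(h)$.

> **Algorithm 1: Calibrated Spectral Estimator**
>
> 1. Let $\Phi\in\mathbb F^{nk\times k}$, with $\Phi^*\Phi=nI$, consist of eigenvectors for the $k$ smallest eigenvalues of $\Omega$.
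> 2. If $d\ge3$ and most blocks $\Phi_i$ have negative determinant, negate the last column of $\Phi$.
> 3. With $m_i=-\sum_js_{ij}/(n+\sigma_2^2)$, output
> $$\hat R_i=\Pi\big((kI+M(m_i))\Phi_i\big),\qquad\hat{\mathbf t}=-\frac{\sqrt q}{2n+\sigma_2^2}\,\hat T^*\Phi .$$

### 2.3 Other Spectral Estimators

The matrix used in [1, 3] contains the diagonal blocks $\sum_js_{ij}s_{ij}^\top$. These add only a constant to the objective on $\mathrm{SO}(d)^n$, but they fluctuate by $\sigma_2^2\sqrt n$, which exceeds the eigengap once $\sigma_2\gg n^{1/4}$. In (2.3) they are replaced by rank-one blocks, and $\hat T\hat T^*$ is reweighted. ASE also resolves the reflection ambiguity with a single anchor block. At our noise level a single block is unreliable, so Step 2 takes a vote.

We obtained (2.3) by linearizing the TAP equations at their uninformative solution. This is an established recipe. Its closest recent uses are by Du, Hu and Lepsveridze [14] and Yang, Sen and Lu [15], who derive sharp spectral thresholds for correlated spiked matrices.

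## 3. Recovery Threshold

**Theorem 3.1.** *Consider the model of Section 2.1.*

*(a) If $\Theta>1$, the output of Algorithm 1 satisfies*

$$\operatorname{corr}(\hat R)\to r_*:=\tfrac1k\,\mathbb E\langle\Pi(M+M^{1/2}N),I\rangle>0,\qquad\operatorname{err}(\hat t)\to1-p<1.$$

*(b) If $\Theta<1$, and either $d\neq3$ or $\sigma_1\ge2\sigma_2$, then recovery is impossible.*

*(c) If $d=3$ and $\Theta(1.04\lambda,1.04\mu)\le1$, then recovery is impossible.*

*(d) Let $d=3$. Every point of the curve $\Theta=1$ with $\sigma_1\le0.85\,\sigma_2$ has a neighborhood in which some estimator achieves $\liminf\mathbb E\operatorname{corr}(\hat R)>0$.*

The estimator in (d) samples from a posterior distribution, and we do not claim that it is efficient.

### 3.1 Proof Outline

The function $\Theta$ comes from the matrix

$$K=\begin{pmatrix}1/k&\rho/k\\\rho/k&1+2\rho^2/d\end{pmatrix}\succ0,$$

for which $\det(I-\Xi K)=1-\Theta$. The matrix $\Xi K$ has positive entries and negative determinant. Let $\Gamma$ be its Perron eigenvalue and $\omega=(\alpha,\beta)>0$ its Perron vector, with $\omega^\top K\omega=1$. The other eigenvalue is negative, so diagonalizing $K^{1/2}\Xi K^{1/2}$ gives

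$$\operatorname{sign}(\Gamma-1)=\operatorname{sign}(\Theta-1),\qquad\Xi\preceq\Gamma\omega\omega^\top.\tag{3.1}$$

The first lemma separates the two roles of the translation measurements. In the *decoupled model*, one observes $S$ together with

$$y_i=R_it_i+\mu^{-1/2}\xi_i,\qquad s^\circ_{ij}=R_it_j+\sigma_2w^\circ_{ij},\tag{3.2}$$

where $\xi,w^\circ$ are independent standard Gaussians. One then defines $s_{ij}=s^\circ_{ij}-\frac1n\sum_ls^\circ_{il}-y_i$.

**Lemma 3.1.** *It suffices to prove Theorem 3.1 in the decoupled model. There $m_i=\rho y_i$ and*

$$t_i=R_i^*(m_i+\sqrt v\,\eta_i),\tag{3.3}$$

*where $R_i$, $m_i/\sqrt\rho$ and $\eta_i$ are independent, and the last two are standard Gaussian.*

From now on we work in the decoupled model. The second lemma describes the eigenvectors.

**Lemma 3.2.** *Let $\Theta>1$. Then (2.4) has a unique positive solution, and $q,p>0$. For any choice of $\Phi$ in Step 1, there is a random $O\in\mathbb F^{k\times k}$ with $O^*O=I$ such that:*

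*(i) the empirical law of $\big(R_i,\sqrt q\,(kI+M(m_i))\Phi_iO^*\big)$ converges weakly to the law of $(R_0,MR_0+M^{1/2}N)$, where $R_0$ is a uniform rotation independent of $m$ and $N$;*

*(ii) $\mathbf t^*\hat{\mathbf t}/n=pO+o(1)$, $\hat{\mathbf t}^*\hat{\mathbf t}/n\to pI$, and $\mathbf 1^\top\hat{\mathbf t}/n\to0$.*

*Moreover, $r_*>0$, and $\mathbb E\operatorname{sign}\det(M^{1/2}+N)>0$ if $d\ge3$.*

The third lemma reduces the remaining claims to a single pose. For a random signal $\theta$, let $\mathcal D(\theta)$ be the Kullback–Leibler divergence of $\theta+N$ from $N$. Let $\mathcal D(\theta\mid y)$ be its conditional version, averaged over $y$. For real $d\times d$ matrices $Z_1,Z_2\succeq0$, put

$$\psi(Z_1,Z_2)=\mathcal D\big(R_1Z_1^{1/2},\,Z_2^{1/2}t_1\mid y_1\big),\qquad\psi(h)=\psi(aI,bI).$$

**Lemma 3.3.** *(i) Recovery is impossible if, for some $\kappa>0$ with $\kappa\Gamma<1$,*

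$$\psi(\alpha Z,\beta Z)\le\tfrac\kappa4\|Z\|_{\rm F}^2\quad\text{for all }Z\succeq0.\tag{3.4}$$

*(ii) Let $d=3$ and $\Gamma=1$. Suppose that $\psi(h)=\frac34h^\top Kh+\psi_3(h)+O(\|h\|^4)$ for a cubic form with $\psi_3(\omega)>0$. Then, at all nearby parameters, some estimator has $\liminf\mathbb E\operatorname{corr}>0$.*

The key to (3.4) is a global inequality for a single rotation. Define

$$q_*(x)=\tfrac1d\,\mathbb E\big\|\mathbb E[R_1\mid\sqrt{kx}\,R_1+N]\big\|_{\rm F}^2.$$

Let $\kappa_d=1$ for $d\ne3$, and let $\kappa_3=1.035$.

**Lemma 3.4.** *For all $x>0$, we have $q_*(x)<\kappa_dx$.*

The last lemma passes from rotations to poses.

**Lemma 3.5.** *(i) Inequality (3.4) always holds with $\kappa=\kappa_d$.*

*(ii) For $d=3$, it holds with $\kappa=1$ near every point of the curve $\Theta=1$ with $\sigma_1\ge2\sigma_2$.*

*(iii) For $d=3$, the hypothesis of Lemma 3.3(ii) holds at every point of that curve with $\sigma_1\le0.85\,\sigma_2$.*

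*Proof of Theorem 3.1.* The maps $\operatorname{sign}\det$ and $\Pi$ are bounded and almost everywhere continuous. By Lemma 3.2, $O$ is therefore a rotation after Step 2, with probability tending to one. It follows that

$$\tfrac1n\sum_iR_i^*\hat R_iO^*\to\mathbb E[R_0^*\,\Pi(M+M^{1/2}N)R_0]=r_*I.$$

Together with Lemma 3.2(ii), this proves (a).

For $d\neq3$, part (b) follows from Lemmas 3.3(i) and 3.5(i). For $d=3$, first increase $\lambda$ and $\mu$ proportionally until $\Theta$ is just below one, and then use Lemma 3.5(ii). In (c), the entries of $K$ are nondecreasing in $\mu$, so $\Gamma\le1/1.04<1/\kappa_3$. Part (d) follows from Lemmas 3.3(ii) and 3.5(iii). ∎

## 4. Comparison with the Two-Stage Approach

Table 1 lists the solutions of $\Theta=1$. These are evaluations of (2.2), not simulations.

| | Rotations only | Translations only | Both, $\sigma_1=\sigma_2$ |
|---|---|---|---|
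| $d=2$ | 1.41 | 1.22 | 1.69 |
| $d=3$ | 0.82 | 0.90 | 1.12 |

**Table 1.** Spectral threshold for the noise level, divided by $\sqrt n$.

For example, take $d=3$ and $\sigma_1=\sigma_2=\sqrt n$, so that $\Theta=\frac23+\frac{25}{36}>1$. Recovery from the rotation measurements alone is impossible, by part (c) with $\mu$ small. Hence every two-stage method fails to estimate the rotations. Recovery from the translation measurements alone is also impossible, by part (b) with $\lambda=0$. Algorithm 1, which uses both, succeeds.

## 5. Conclusions

For $d\ne3$, the curve $\Theta=1$ is the exact limit of rigid motion synchronization in this model, and one eigenvector computation reaches it. For $d=3$, the triple product gives the uniform rotation a nonzero third moment, which allows recovery slightly past the curve. Sufficiently accurate translation measurements remove this effect. We expect the change to occur at $\sigma_1/\sigma_2\approx0.93$, where the cubic form (6.15) vanishes, but we have not proved this.

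## References

[1] Z. Zhao, H. Liu, and M.-C. Yue, "Anchored spectral estimator for rigid motion synchronization," arXiv:2604.13915, 2026.

[2] D. M. Rosen, L. Carlone, A. S. Bandeira, and J. J. Leonard, "SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group," *Int. J. Robot. Res.*, 2019.

[3] K. J. Doherty, D. M. Rosen, and J. J. Leonard, "Performance guarantees for spectral initialization in rotation averaging and pose-graph SLAM," *ICRA*, 2022.

[4] F. Arrigoni, B. Rossi, and A. Fusiello, "Spectral synchronization of multiple views in SE(3)," *SIAM J. Imaging Sci.*, 2016.

[5] I. Hadi, T. Bendory, and N. Sharon, "SE(3) synchronization by eigenvectors of dual quaternion matrices," *Inf. Inference*, 2024.

[6] J. Zhao, L. Zhu, and A. M.-C. So, "Dual quaternion SE(3) synchronization with recovery guarantees," arXiv:2602.00324, 2026.

[7] A. Singer, "Angular synchronization by eigenvectors and semidefinite programming," *Appl. Comput. Harmon. Anal.*, 2011.

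[8] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Message-passing algorithms for synchronization problems over compact groups," *Comm. Pure Appl. Math.*, 2018.

[9] E. Romanov and M. Gavish, "The noise-sensitivity phase transition in spectral group synchronization over compact groups," arXiv:1803.03287, 2018.

[10] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA for spiked random matrices and synchronization," arXiv:1609.05573, 2016.

[11] K. Y. Yang, T. L. H. Wee, and Z. Fan, "Asymptotic mutual information in quadratic estimation problems over compact groups," arXiv:2404.10169, 2024.

[12] G. Reeves, "Information-theoretic limits for the matrix tensor product," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[13] H.-B. Chen, J.-C. Mourrat, and J. Xia, "Statistical inference of finite-rank tensors," *Ann. H. Lebesgue*, 2022; arXiv:2104.05360.

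[14] H. Du, H. Hu, and S. Lepsveridze, "Optimal spectral algorithms for correlated two-view models in high dimensions," arXiv:2605.19364, 2026.

[15] X. Yang, S. Sen, and Y. M. Lu, "Sharp spectral thresholds for multi-view spiked Wigner models," arXiv:2605.19894, 2026.

[16] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, 2023; arXiv:2108.06312.

[17] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, 1999.

[18] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *ISIT*, 2018.

[19] H. Weyl, *The Classical Groups*, Princeton University Press, 1939.

## 6. Appendix

### 6.1 Proof of Lemma 3.1

Let $\bar t=\frac1n\sum_jt_j$, and replace every $t_j$ in (3.2) by $t_j-\bar t$. In this centered model, $(R,\mathbf t,S,s)$ has exactly the law (2.1). The only data lost in passing from $(y,s^\circ)$ to $s$ are the row means of $s^\circ$. These are pure noise, independent of $(R,\mathbf t,S,s)$. The centered model is thus equivalent to (2.1).

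Now compare the joint laws of the poses and the data in the centered and decoupled models. In either direction, their divergence is

$$\tfrac12(n\mu+n^2/\sigma_2^2)\,\mathbb E\|\bar t\|^2=\mu d.$$

Since this is bounded, a sequence of events has vanishing probability in one model if and only if it does in the other. All claims of the theorem therefore transfer.

Finally, $R_it_i$ is standard Gaussian and independent of $R_i$. Conditioning it on $y_i$ gives (3.3). The identity $m_i=\rho y_i$ follows from $\sum_js_{ij}=-ny_i$. ∎

### 6.2 Proof of Lemma 3.2

#### 6.2.1 Structure of the Data Matrix

Give each pose coordinates $(f_i,u_i)\in\mathbb F^k\times\mathbb F$. Let $E_1$ and $E_2$ project onto the $f$ and $u$ coordinates, of one pose or of all poses, and write $[h]=aE_1+bE_2$. Let $X$ stack the blocks $X_i=\binom{R_i}{t_i^*}$. By (3.3),

$$\Sigma_i:=\tfrac1k\,\mathbb E[X_iX_i^*\mid y_i]=\frac1k\begin{pmatrix}I&m_i\\m_i^*&\|m_i\|^2+kv\end{pmatrix}.$$

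The quadratic form of $\Sigma_i^{-1}$ is $k\|f_i\|^2+|u_i-m_i^*f_i|^2/v$.

Put $\mathsf G_i(h)=(\Sigma_i^{-1}+[h])^{-1}$. Eliminating $u_i$ shows that

$$\text{the $f$-block of }\ \mathsf G_i(h)\binom{x_f}{x_u}\ \text{ is }\ (kI+M(m_i))^{-1}\Big(x_f+\frac{m_ix_u}{1+bv}\Big),\tag{6.1}$$

and that $g_r(h)=1-\mathbb E\operatorname{Tr}E_r\mathsf G_1(h)$. Thus each $g_r$ is concave and nondecreasing. Since $\mathbb E\operatorname{Tr}E_r\Sigma_1=1$, it lies in $(0,1)$ for $h>0$.

Define the real symmetric matrix $B(h)$ by $B_{rl}=\mathbb E\operatorname{Tr}(E_r\mathsf G_1E_l\Sigma_1)$. The identity $\Sigma_1-\mathsf G_1=\mathsf G_1[h]\Sigma_1$, a direct computation at $h=0$, and averaging over $R_1$ give, respectively,

$$g(h)=B(h)h,\qquad B(0)=K,\qquad\mathbb E[X_1^*E_r\mathsf G_1(h)E_lX_1]=B_{rl}(h)I.\tag{6.2}$$

As $\Gamma>1$, every sufficiently small positive multiple $h^\circ$ of $\omega$ satisfies

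$$\Xi g(h^\circ)\ge h^\circ+3c\mathbf 1\quad\text{for some }c>0.\tag{6.3}$$

For $\zeta\in[0,1]^2$, monotone iteration then gives a solution $h_\zeta\ge h^\circ$ of $h=\zeta+\Xi g(h)$.

This solution is unique. Given two solutions $h,h'\ge h^\circ$, take the largest $\vartheta\in[0,1]$ with $h\ge\vartheta h'+(1-\vartheta)h^\circ$. If $\vartheta<1$, monotonicity, concavity and (6.3) make this inequality strict, a contradiction. Hence $h\ge h'$, and by symmetry $h=h'$. Uniqueness also shows that $h_\zeta$ is continuous in $\zeta$. Since $h^\circ$ can be arbitrarily small, $h=h_0$ is the only positive solution of (2.4).

Now define

$$\mathcal W=\begin{pmatrix}(W+W^*)/\sigma_1&w^\circ/\sigma_2\\w^{\circ*}/\sigma_2&0\end{pmatrix},\qquad \mathcal H_\zeta=\operatorname{BlkDiag}(\Sigma_i^{-1})+[\Xi\mathbf 1+\zeta]-\mathcal W,$$

$$\mathcal H=\mathcal H_0-\frac1n\sum_{r,l}\Xi_{rl}E_rXX^*E_l.$$

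Using $D=-n\operatorname{BlkDiag}(y_i)$, the blocks of $\mathcal H$ are

$$\mathcal H_{ff}=(k+\lambda+\mu)I+\frac{DD^*}{\sigma_2^2(n+\sigma_2^2)}-\frac{S+S^*}{\sigma_1^2},\qquad\mathcal H_{fu}=\frac{D-s^\circ}{\sigma_2^2},\qquad\mathcal H_{uu}=(1+2\mu)I.$$

With $\Pi_0=I-\mathbf 1\mathbf 1^\top/n$, we have $(D-s^\circ)\Pi_0=\hat T$. Therefore $\Omega'=\Omega+(k+\lambda+\mu)I$ satisfies

$$f^*\Omega'f=\min_{u\perp\mathbf 1}\ \binom fu^*\mathcal H\binom fu.\tag{6.4}$$

#### 6.2.2 Analysis of the Noise Matrix

**Lemma 6.1.** *Fix $\zeta\in[0,1]^2$. With probability tending to one, $\mathcal H_\zeta\succeq cI$. For unit vectors $x,x'$ determined by $(R,\mathbf t,y)$,*

$$x^*\big(\mathcal H_\zeta^{-1}-\operatorname{BlkDiag}(\mathsf G_i(h_\zeta))\big)x'\to0.$$

*Proof.* Condition on $(R,\mathbf t,y)$. Write $\mathcal H_\zeta=A_0-\sum_j\gamma_jA_j$ with Hermitian $A_j$ and independent real standard Gaussians $\gamma_j$. Let $\ell_j$ be the creation operators on the full Fock space, and put

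$$L=\sum_jA_j\otimes\ell_j,\qquad\mathcal H_{\rm free}=A_0\otimes1-L-L^*.$$

Here $\|\sum_jA_j^2\|=O(1)$, and the covariance matrix of the entries of $\mathcal W$ has norm $O(1/n)$. Under these conditions, [16, Theorems 2.1 and 2.8] state the following, uniformly in $A_0$:

- With probability tending to one, the spectrum of $\mathcal H_\zeta$ lies within $o(1)$ of that of $\mathcal H_{\rm free}$.
- The matrix $\mathbb E(\mathcal H_\zeta-\mathrm i\varepsilon)^{-1}$ is within $O(n^{-1}\varepsilon^{-5})$ in norm of the vacuum block of $(\mathcal H_{\rm free}-\mathrm i\varepsilon)^{-1}$.

Let $\tau_r(G)=\frac1n\operatorname{Tr}E_rG$. Then

$$\mathcal S(G):=\sum_jA_jGA_j=[\Xi\tau(G)]+O(\|G\|/n).$$

Take $G^\circ=\operatorname{BlkDiag}(\mathsf G_i(h^\circ))$. By (6.3) and the law of large numbers, $A_0-(G^\circ)^{-1}-\mathcal S(G^\circ)\succeq2cI$ with probability tending to one. The range of $L$ is orthogonal to the vacuum. Completing the square, as in Lehner's bound [17], gives

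$$L+L^*\preceq(G^\circ)^{-1}\otimes(1-P_{\rm vac})+\mathcal S(G^\circ)\otimes1.$$

Hence $\mathcal H_{\rm free}\succeq2c+(G^\circ)^{-1}\otimes P_{\rm vac}$, which proves the first claim.

The same inequality shows that the vacuum block $G$ of $\mathcal H_{\rm free}^{-1}$ satisfies $G\preceq G^\circ$. Taking the Schur complement at the vacuum gives the Dyson equation $G=(A_0-\mathcal S(G))^{-1}$. Put $\hat h=\zeta+\Xi(\mathbf 1-\tau(G))$. This vector is bounded, and $G\preceq G^\circ$ implies $\hat h\ge h^\circ$. Therefore

$$G=\operatorname{BlkDiag}(\mathsf G_i(\hat h))+O(1/n).$$

The maps $\mathsf G_i$ are uniformly bounded and Lipschitz on $\{h\ge h^\circ\}$. The law of large numbers thus gives $\hat h=\zeta+\Xi g(\hat h)+o(1)$, and uniqueness gives $\hat h\to h_\zeta$.

Finally, take $\varepsilon=n^{-1/10}$. By the Gaussian Poincaré inequality, $x^*(\mathcal H_\zeta-\mathrm i\varepsilon)^{-1}x'$ has variance $O(n^{-1}\varepsilon^{-4})$. Removing $\mathrm i\varepsilon$ changes each of the two resolvents by at most $\varepsilon/c^2$. ∎

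#### 6.2.3 The Eigenvectors

Let $\Psi=\mathcal H_0^{-1}[h]X$, with parts $\Psi^f$ and $\Psi^u$. We claim that

$$\tfrac1nX^*E_r\Psi\to g_r(h)I,\qquad\tfrac1n\Psi^*E_r\Psi\to g_r(h)I,\qquad\tfrac1n\mathbf 1^\top\Psi^u\to0.\tag{6.5}$$

The first and third limits follow from Lemma 6.1, (6.2) and $\mathbb ER_1=0$. For the second, take $\zeta=\delta e_r$. The resolvent identity gives

$$\tfrac1n\Psi^*E_r\mathcal H_\zeta^{-1}[h_\zeta]X\to\frac{h^\top(B(h)-B(h_\zeta))h_\zeta}\delta I=\frac{g(h)^\top h_\zeta-h^\top g(h_\zeta)}\delta I=g_r(h)I,$$

where the last step uses the two fixed-point equations. Letting $\delta\to0$ proves the claim.

By (6.5) and (2.4), $\|\mathcal H\Psi\|=o(\sqrt n)$. This remains true if $\Psi^u$ is replaced by $\Pi_0\Psi^u$, because $\|\mathcal H\binom0{\mathbf 1}\|=O(\sqrt n)$. Eliminating the $u$ coordinates yields

$$\Psi^u=-\frac{\hat T^*\Psi^f}{2n+\sigma_2^2}+o(\sqrt n),\qquad\Omega'\Psi^f=e+\frac{\hat Te'}n,\qquad\|e\|,\|e'\|=o(\sqrt n).\tag{6.6}$$

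If $R^*f=0$, the signal term in (6.4) vanishes, since $\Xi_{22}=0$. The $(k+1)$-th smallest eigenvalue of $\Omega'$ is therefore at least $c$.

Next, $\|s\|=O(n)$, $\|S\|/\sigma_1^2=O(1)$ and $n+\sigma_2^2<2n+\sigma_2^2$. It follows from (2.3) that $\Omega'+CI\succeq I+c'\hat T\hat T^*/n^2$ for some constants $C,c'>0$, with probability tending to one. So (6.6) gives $(\Omega'+CI)^{-1/2}\Omega'\Psi^f=o(\sqrt n)$.

Write $\Psi^f=\Phi A+\Psi_\perp$ with $\Phi^*\Psi_\perp=0$. The eigenvalue bound implies $(\Omega'+CI)^{1/2}\Psi_\perp=o(\sqrt n)$. Hence both $\Psi_\perp$ and $\hat T^*\Psi_\perp/n$ are $o(\sqrt n)$. By (6.5), $A^*A\to qI$. We conclude that, for some $O$ with $O^*O=I$,

$$\sqrt q\,\Phi=\Psi^fO+o(\sqrt n),\qquad\hat{\mathbf t}=\Psi^uO+o(\sqrt n).\tag{6.7}$$

This proves (ii).

For (i), leave out the poses $\mathcal I=\{1,2\}$. Block inversion gives

$$\Psi_{\mathcal I}=(\mathcal H_0^{-1})_{\mathcal I\mathcal I}\big([h]X_{\mathcal I}+\mathcal W_{\mathcal I\mathcal I^c}\Psi'\big),\qquad\Psi'=\big((\mathcal H_0)_{\mathcal I^c\mathcal I^c}\big)^{-1}[h]X_{\mathcal I^c}.$$

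The matrix $\Psi'$ is independent of $\mathcal W_{\mathcal I\mathcal I^c}$ and of $(X_i,y_i)_{i\in\mathcal I}$. It satisfies (6.5) by the same proof. Given $\Psi'$, the rows of $\mathcal W_{\mathcal I\mathcal I^c}\Psi'$ are independent Gaussians. Their covariances tend to $(\lambda q+\mu p)I=aI$ for the $f$ rows and to $\mu qI=bI$ for the $u$ rows.

By Lemma 6.1, the triples $(X_i,m_i,\Psi_i)$ for $i=1,2$ therefore converge in law to independent copies of

$$\big(X_1,\ m_1,\ \mathsf G_1(h)([h]X_1+[h]^{1/2}N)\big).$$

By exchangeability, the empirical law has the same limit. By (6.1) and (3.3), the $f$-block of the last entry is distributed as $(kI+M)^{-1}(MR_1+M^{1/2}N)$, given $R_1$ and $m_1$. The error in (6.7) does not affect the weak limit, so (i) follows.

#### 6.2.4 The Rounding Step

For $d=2$, $r_*$ is the mean cosine of the argument of a complex Gaussian with positive mean, so $r_*>0$.

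Let $d\ge3$ and $A=MR_0+M^{1/2}N$. Given $(A,m)$, the density of $R_0$ is proportional to $e^{\langle A,R_0\rangle}$. Let $a_1>\dots>a_{d-1}>|a_d|$ be the signed singular values of $A$. Then

$$dr_*=\mathbb E\sum_j\partial_j\Lambda(a_1,\dots,a_d),\qquad\Lambda(a_1,\dots,a_d)=\log\int_{\mathrm{SO}(d)}e^{\sum_ja_jU_{jj}}\,dU.$$

The function $\Lambda$ is strictly convex and invariant under the reflection $(a_j,a_l)\mapsto(-a_l,-a_j)$. Since $a_j+a_l>0$, we get $(\partial_j+\partial_l)\Lambda>0$ for all $j\ne l$. Thus $r_*>0$.

For the determinant, fix $M$. Shift the Gaussian density, and then replace $N$ by $NV$ with $V$ uniform on $\mathrm O(d)$. If $\Delta$ is the diagonal matrix of singular values of $N^\top M^{1/2}$, this gives

$$e^{\operatorname{Tr}M/2}\,\mathbb E\operatorname{sign}\det(M^{1/2}+N)=\mathbb E\big[\det V\,e^{\langle V,\Delta\rangle}\big]=\sum_j\frac{\mathbb E\operatorname{Tr}(\mathsf P_j\Delta^{\otimes j})}{j!}.$$

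Each $\mathsf P_j=\mathbb E[\det V\,V^{\otimes j}]$ is an orthogonal projection, and $\mathsf P_d\ne0$. The sum is therefore positive. ∎

### 6.3 Proof of Lemma 3.3

#### 6.3.1 Gaussian Channels

All coordinates are real from here on. We use the following standard facts for square-integrable signals, with or without side information; see [18] and [13, Section 2].

- **(G1)** $\mathcal D(\theta)=\frac12\mathbb E\|\theta\|^2-I(\theta;\theta+N)$.
- **(G2)** For a random matrix $X$, the map $Z\mapsto\mathcal D(XZ^{1/2})$ is convex. Its gradient is $\frac12\mathbb E\hat X^\top\hat X$, where $\hat X$ is the posterior mean. This gradient is continuous and nondecreasing in the semidefinite order.
- **(G3)** $|\mathcal D(\theta)-\mathcal D(\theta')|\le\|\theta-\theta'\|_{L^2}\max(\|\theta\|_{L^2},\|\theta'\|_{L^2})$. Indeed, along the segment $\theta_x$ from $\theta$ to $\theta'$, the derivative of $\mathcal D$ is $\mathbb E\langle\theta'-\theta,\hat\theta_x\rangle$.

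We also use [13, Theorem 1.1] in the following form. Let $x_1,\dots,x_n$ be i.i.d. bounded vectors, let $\mathsf B$ be a bilinear map, and let $Z_0\succeq0$. Let $\mathsf H$ be the quadratic form defined by the identity

$$\frac1{2n^2}\sum_{i,j}\langle\mathsf B(x_i,x_j),\mathsf B(x_i',x_j')\rangle=\mathsf H\Big(\frac1n\sum_ix_ix_i'^\top\Big).$$

Then

$$\frac1n\mathcal D\Big(\big(n^{-1/2}\mathsf B(x_i,x_j)\big)_{ij},(Z_0^{1/2}x_i)_i\Big)\to\sup_{C\succeq0}\inf_{Z\succeq0}\Big\{\mathcal D(Z^{1/2}x_1)-\tfrac12\langle C,Z-Z_0\rangle+\mathsf H(C)\Big\}.\tag{6.8}$$

Take $x_i=(R_i,t_i,R_it_i)$. Let $Z_0$ be $\mu I$ on the last block and zero elsewhere, so that the linear observations are equivalent to $y$. For $\varepsilon\ge0$, let

$$\mathsf B(x_i,x_j)=\Big(\sqrt{\tfrac{\lambda+\varepsilon}2}\,R_iR_j^\top,\ \sqrt\mu\,R_it_j,\ \sqrt{\tfrac\varepsilon2}\,t_i^\top t_j\Big).$$

The case $\varepsilon=0$ is the decoupled model. We have

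$$\mathsf H=\tfrac14\big((\lambda+\varepsilon)\|Q\|_{\rm F}^2+2\mu\langle Q,P\rangle+\varepsilon\|P\|_{\rm F}^2\big).$$

Here $Q$ and $P$ are the linear functions of $C$ that correspond to the overlaps $Q_n=\frac1n\sum_iR_i^\top R_i'$ and $P_n=\frac1n\sum_it_it_i'^\top$. Both are positive semidefinite when $C$ is.

Let $F_n(\varepsilon)$ be $1/n$ times the divergence of the bilinear observations given $y$. By the chain rule, it is the left side of (6.8) minus $\mathcal D(Z_0^{1/2}x_1)$.

To meet the boundedness hypothesis, we apply (6.8) with $t_i$ replaced by $t_i1\{\|t_i\|\le L\}$ and then let $L\to\infty$. By (G3), the truncation error vanishes uniformly in $n$ for $F_n$, and locally uniformly for $\psi$.

#### 6.3.2 Proof of (i)

Restrict the infimum in (6.8) to channels that supplement $y_1$ with $R_1Z_1^{1/2}$ and $Z_2^{1/2}t_1$. After subtracting $\mathcal D(Z_0^{1/2}x_1)$, the objective becomes

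$$\psi(Z_1,Z_2)-\tfrac12\langle Z_1,Q\rangle-\tfrac12\langle Z_2,P\rangle+\mathsf H.$$

By (G1), $\psi\le\frac12\operatorname{Tr}(Z_1+Z_2)$. Hence only $Q,P\preceq I$ matter, for every $L$.

Put $V=\alpha Q+\beta P$. By (3.1), $\langle Q,P\rangle\ge0$ and $\kappa\Gamma<1$, there is an $\varepsilon>0$ for which $\mathsf H\le\|V\|_{\rm F}^2/(4\kappa)$. Choose $(Z_1,Z_2)=(\alpha V,\beta V)/\kappa$. By (3.4), the objective is at most $(\frac14-\frac12+\frac14)\|V\|_{\rm F}^2/\kappa=0$, up to the truncation error. Thus $F_n(\varepsilon)\to0$.

Let the primed variables be a posterior sample at $\varepsilon=0$. By (G2),

$$F_n(\varepsilon)\ge\tfrac\varepsilon4\,\mathbb E(\|Q_n\|_{\rm F}^2+\|P_n\|_{\rm F}^2).$$

So the posterior means of $RR^\top$ and $\mathbf t\mathbf t^\top$ have expected squared Frobenius norm $o(n^2)$. For any estimator,

$$\mathbb E\|\hat R^\top R\|_{\rm F}^2=\mathbb E\big\langle\hat R\hat R^\top,\mathbb E[RR^\top\mid\text{data}]\big\rangle=o(n^2),$$

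which gives $\operatorname{corr}\to0$. Likewise, let $\hat P$ project onto the span of $\mathbf 1$ and the columns of $\hat{\mathbf t}$. Then $\mathbb E\|\hat P\mathbf t\|_{\rm F}^2=o(n)$, and so $\operatorname{err}\ge\|(I-\hat P)\mathbf t\|_{\rm F}^2/(nd)\to1$.

#### 6.3.3 Proof of (ii)

Fix $h>0$, and let $Z_h$ be the channel with $(Z_1,Z_2)=(aI,bI)$. In (6.8), take $C$ to be twice the gradient of $Z\mapsto\mathcal D(Z^{1/2}x_1)$ at $Z_h$. By convexity, the infimum is attained at $Z_h$. By rotation invariance, $(Q,P)=(\bar g_1I,\bar g_2I)$, where $\bar g=\frac23\nabla\psi(h)$. Pointwise convergence of differentiable convex functions implies convergence of their gradients, so we may remove the truncation. This gives

$$\liminf F_n(0)\ge\psi(h)-\tfrac32h^\top\bar g+\tfrac34\bar g^\top\Xi\bar g.\tag{6.9}$$

Take $h=x\omega$ with $x$ small. Convexity and difference quotients with step $x^2$ give $\bar g=Kh+O(x^2)$. Since $\Xi Kh=h$, the terms linear in $\bar g-Kh$ cancel in (6.9). Its right side is therefore $x^3\psi_3(\omega)+O(x^4)$, which is positive for some fixed $x$. By continuity, it stays positive at nearby $(\lambda,\mu)$.

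Convexity in the strength of the bilinear observations gives

$$F_n(0)\le\tfrac14\mathbb E\big(\lambda\|Q_n\|_{\rm F}^2+2\mu\langle Q_n,P_n\rangle\big)=O\big((\mathbb E\|Q_n\|_{\rm F}^2)^{1/2}\big).$$

Thus $\liminf\mathbb E\|Q_n\|_{\rm F}^2>0$. The singular value decomposition shows that $\operatorname{corr}(R')\ge\|Q_n\|/3$, so the posterior sample is the required estimator. ∎

### 6.4 Proof of Lemma 3.4

The function $q_*$ is continuous and smaller than one. It therefore suffices to rule out

$$q_*(x)=\kappa_dx=:q\in(0,1).$$

In the rest of the appendix, $R$ denotes a single uniform rotation, $Y$ its observation, and $R'$ a posterior sample. By invariance, $U=R'R^\top$ is independent of $R$. Also, $\mathbb E\operatorname{Tr}U=dq$.

#### 6.4.1 An Entropy Bound for $d=2$ and $d\ge5$

Project $Y$ onto the linear span of $\mathrm{SO}(d)$, which has dimension $kd$. Since $R$ and $R'$ are i.i.d. given $Y$,

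$$I(R;R')=2I(R;Y)-I(R,R';Y)=\mathrm h(Y)+\mathrm h(Y\mid R,R')-2\mathrm h(N),$$

where $\mathrm h$ is differential entropy. The mean square per coordinate of $Y$ is $1+x$. That of $Y-\sqrt{kx}(R+R')/(1+q)$ is $1+x-2x/(1+q)$. When $x=q$, the product of these two numbers is $1+q^2$. The Gaussian maximum-entropy bound and the Donsker–Varadhan inequality now give, for all $z$,

$$zdq-\Lambda(z)\le I(R;R')\le\tfrac{kd}2\log(1+q^2),\qquad\Lambda(z):=\log\mathbb Ee^{z\operatorname{Tr}R}.\tag{6.10}$$

For $d=2$, we have $e^{\Lambda(z)}=\sum_jz^{2j}/j!^2\le e^{z^2}$. Taking $z=q$ gives $q^2\le\log(1+q^2)$, a contradiction.

For $d\ge5$, take $z=dq/(1+q^2)$. As a function of this $z$, the quantity $zdq-\frac{d^2}2\log(1+q^2)$ has derivative $dq$. Iterating $dq=z(1+q^2)$ gives $dq\ge z+z^3/d^2+2z^5/d^4$. Hence (6.10) implies

$$\Lambda(z)\ge\frac{z^2}2+\varphi(z),\qquad\varphi(z):=\frac{z^4}{4d^2}+\frac{z^6}{3d^4}.\tag{6.11}$$

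We contradict this by counting invariants. The moment $\mathbb E(\operatorname{Tr}R)^j$ is the dimension of the space of $\mathrm{SO}(d)$-invariant $j$-linear forms. By the first fundamental theorem [19], this space is spanned by products of inner products with at most one determinant factor. For $\mathrm O(d)$, no determinant occurs.

If a determinant occurs, we may assume that it contains the first argument, by applying Cramer's relation among $d+1$ vectors. This leaves $\binom{j-1}{d-1}(j-d-1)!!$ such forms when $j-d$ is even and nonnegative. Summing the exponential series gives

$$e^{\Lambda(z)}\le e^{z^2/2}+\int_0^z\frac{u^{d-1}e^{u^2/2}}{(d-1)!}\,du.$$

Comparison with $\mathrm O(d)$ also gives $e^{\Lambda(z)}\le2e^{z^2/2}$.

If $z^2\ge1.67d$, then $\varphi(z)>\log2$, and the second bound contradicts (6.11). Otherwise, we claim that for $0\le u\le z$,

$$\frac{u^{d-1}}{(d-1)!}\le\frac{u^3}{d^2}+\Big(\frac1{4d^2}+\frac2{d^4}\Big)u^5\le\varphi'(u)+u\varphi(u).$$

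Only the first inequality needs checking.

- For $d=5$, it follows from AM–GM, since $2\sqrt{0.04\cdot0.0132}>1/24$.
- For $d=6$, it follows from $1/144+1/648>1/120$.
- For $d\ge7$, it follows from $4d^2(1.67d)^{d/2-3}/(d-1)!<1$. This quantity is below $0.94$ at $d=7$, and its successive ratios are at most $\sqrt{1.67e/d}<1$.

Integrating the claim gives $\Lambda(z)\le z^2/2+\log(1+\varphi(z))$, which again contradicts (6.11).

#### 6.4.2 A Fisher Information Bound

The two remaining dimensions use a variant of the Cramér–Rao argument. Let $J$ range over an orthonormal basis of $\mathfrak{so}(d)$, so that $\sum_JJJ^\top=\frac{d-1}2I$. Write $\partial_Jf(U)=\frac d{d\vartheta}f(Ue^{\vartheta J})|_{\vartheta=0}$ and $\operatorname{div}V=\sum_J\partial_J\langle V,J\rangle$.

**Lemma 6.2.** *Let $d\ge3$, let $M\succ0$ be fixed, and let $Y=M^{1/2}R+N$. Put $A=\mathbb E\operatorname{Tr}(MU)$. Every smooth $V:\mathrm{SO}(d)\to\mathfrak{so}(d)$ satisfies*

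$$\mathbb E\|V(U)\|_{\rm F}^2\ge\frac2{d-1}\Big(\frac1{\operatorname{Tr}M}+\frac1A\Big)\big(\mathbb E\operatorname{div}V(U)\big)^2.$$

*Proof.* We may condition on $R=I$. If the truth were $e^{\vartheta J}$ instead, $R'$ would have the law of $Ue^{\vartheta J}$. Differentiating the Gaussian likelihood at $\vartheta=0$ therefore gives

$$\mathbb E\operatorname{div}V=\mathbb E\big\langle\mathbb E[V\mid Y],\operatorname{skew}(M^{1/2}N)\big\rangle.$$

Given $N$, the density of $U$ is proportional to $e^{\langle M+M^{1/2}N,U\rangle}$. Gaussian integration by parts thus gives a second formula,

$$\mathbb E\operatorname{div}V=\mathbb E\operatorname{Cov}(V,V_0\mid Y),\qquad V_0=\operatorname{skew}(MU),$$

where the covariance is summed over entries.

We have $\mathbb E\|\operatorname{skew}(M^{1/2}N)\|_{\rm F}^2=\frac{d-1}2\operatorname{Tr}M$. Also, $\operatorname{div}V_0=\frac{d-1}2\operatorname{Tr}(MU)$, so the second formula gives $\mathbb E\operatorname{Var}(V_0\mid Y)=\frac{d-1}2A$. Applying Cauchy–Schwarz to the two formulas bounds $\mathbb E\|\mathbb E[V\mid Y]\|_{\rm F}^2$ and $\mathbb E\operatorname{Var}(V\mid Y)$ from below. Adding these bounds proves the lemma. ∎

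#### 6.4.3 The Cases $d=3$ and $d=4$

Take $M=dxI$. The Haar density $F$ of $U$ is a smooth positive class function. Applying Lemma 6.2 with $V=-\nabla\log F$ gives

$$4\int\|\nabla\sqrt F\|^2\le\frac{d-1}2\cdot\frac{d^2xq}{1+q}.$$

Expand $\sqrt F=\sum_\pi f_\pi\chi_\pi$ in irreducible characters, so that $\sum f_\pi^2=1$. The left side equals $\frac{d-1}2\sum c_\pi f_\pi^2$, where $c_\pi$ is the Casimir eigenvalue, normalized to be $4$ on the defining representation.

Let $\mathsf A$ be the matrix of multiplication by $\operatorname{Tr}U$ in this basis. Then $f^\top\mathsf Af=dq$. Put $z=dq/(1+q)\in(0,d/2)$ and $\tau=2z-z^2/d$, so that $\tau dq-z^2=d^2q^2/(1+q)$. Since $q=\kappa_dx$, the preceding inequality becomes

$$\sum_\pi(\kappa_dc_\pi+z^2)f_\pi^2\le\tau f^\top\mathsf Af.\tag{6.12}$$

We bound the right side by a weighted Schur test. On an edge $\pi\to\pi'$ of weight $w$, use $2f_\pi f_{\pi'}\le wf_\pi^2+w^{-1}f_{\pi'}^2$. The edge leaving the trivial representation has weight $z^2/\tau$, which makes the two coefficients of its $f_\pi^2$ equal. We show that every other coefficient is strictly smaller on the right. Since $q>0$ forces some other $f_\pi$ to be nonzero, this contradicts (6.12).

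**The case $d=3$.** The representations are indexed by $\ell\ge0$, with $c_\ell=2\ell(\ell+1)$. The matrix $\mathsf A$ is the adjacency matrix of a path with a loop at each $\ell\ge1$. Give $1\to2$ the weight $\tau/10$ and all later edges the weight $1$. The required inequalities are as follows.

- At $\ell=1$: $\ \tau^2/z^2+\tau+\tau^2/10-z^2\le4+\frac23z-\frac{37}{45}z^2<4.14=4\kappa_3$.
- At $\ell=2$: $\ 10+2\tau-z^2\le12.4<12\kappa_3$.
- At $\ell\ge3$: $\ 3\tau<24$.

**The case $d=4$.** The representations are pairs $(i,j)$ of nonnegative integers of equal parity, with $c_{ij}=\frac23(i(i+2)+j(j+2))$. The matrix $\mathsf A$ joins $(i,j)$ to $(i\pm1,j\pm1)$. Give the edges from $(1,1)$ to $(2,0)$, $(0,2)$ and $(2,2)$ the weights $\tau/5$, $\tau/5$ and $\tau/8$. Give the other edges leaving these three vertices the weight $3/5$, and all remaining edges the weight $1$. The required inequalities are as follows.

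- At $(1,1)$: $\ \tau^2/z^2+\frac{21}{40}\tau^2<4+z^2$. Since $\tau^2/z^2=4-z+z^2/16\le4-\frac78z$, this follows from $1-\frac{93}{80}z+\frac{147}{320}z^2>0$.
- At $(2,0)$ and $(0,2)$: $\ 5+\frac35\tau<\frac{16}3+z^2$, that is, $\frac13-1.2z+1.15z^2>0$.
- At $(2,2)$: $\ 8+\frac95\tau<\frac{32}3+z^2$, that is, $\frac83-3.6z+1.45z^2>0$.
- Elsewhere it suffices that $\frac{16}3\tau<12+z^2$, that is, $(2-z)(18-7z)>0$.

The first three quadratics have negative discriminant, and the last inequality holds because $z<2$. ∎

### 6.5 Proof of Lemma 3.5

We first reduce anisotropic channels to isotropic ones.

**Lemma 6.3.** *Let $X$ be a random matrix with $l$ columns. Suppose that its joint law with the side information is invariant under $X\mapsto XO$, for $O$ in a group of orthogonal matrices acting irreducibly on $\mathbb R^l$. If $Z\succeq0$ has eigenvalues $z_1,\dots,z_l$, then*

$$\mathcal D(XZ^{1/2})\le\frac1l\sum_j\mathcal D(\sqrt{z_j}\,X).$$

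*Proof.* By invariance, the gradient in (G2) at $xI$ is a scalar matrix $\nu(x)I$. Follow the path $Z_x=\min(Z,x)$, defined by functional calculus. Since $Z_x\preceq xI$, monotonicity of the gradient gives

$$\frac d{dx}\mathcal D(XZ_x^{1/2})\le\nu(x)\,\#\{j:z_j>x\}.$$

Integrate, and use $\mathcal D(\sqrt zX)=l\int_0^z\nu$. ∎

#### 6.5.1 Proof of (i)

Given $R$ and $m$, the translation is Gaussian with mean $R^\top m$ and covariance $vI$. Integrating it out, by (G1) and the chain rule, gives

$$\psi(Z_1,Z_2)=\tfrac12\operatorname{Tr}\phi(Z_2)+\mathcal D\big(RZ_1^{1/2},\,\tilde Z_2^{1/2}R^\top m\mid m\big).\tag{6.13}$$

Here $\tilde Z_2=Z_2(I+vZ_2)^{-1}\preceq Z_2$ and

$$\phi(b)=vb-\log(1+vb)+\frac{\rho vb^2}{1+vb}\le\frac{1-\rho^2}2\,b^2.$$

Take $(Z_1,Z_2)=(\alpha Z,\beta Z)$. Regard $\sqrt kR$ as a vector in the span of $\mathrm{SO}(d)$, on which left and right multiplication act irreducibly. Given $m$, the signal in (6.13) is a linear function of this vector. Let $C$ be the Gram matrix of that linear map. By (G2) and Lemma 3.4,

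$$\mathcal D(\sqrt{kz}R)=\frac{kd}2\int_0^zq_*\le\frac{\kappa_d\,kd\,z^2}4.$$

Lemma 6.3 therefore bounds the last term of (6.13) by $\frac{\kappa_d}4\mathbb E\|C\|_{\rm F}^2$.

For $d\ge3$, we have $C\preceq\frac1d(\alpha I+\beta mm^\top)\otimes Z$. For $d=2$, we have $C\preceq\frac\alpha2(\operatorname{Tr}Z)I+\frac\beta2\|m\|^2Z$ in a suitable orthonormal basis, so $\|C\|_{\rm F}\le(\alpha+\beta\|m\|^2/2)\|Z\|_{\rm F}$. Using $\mathbb E\|m\|^2=d\rho$ and $\mathbb E\|m\|^4=d(d+2)\rho^2$, both cases give

$$\mathbb E\|C\|_{\rm F}^2+(1-\rho^2)\beta^2\|Z\|_{\rm F}^2\le(\omega^\top K\omega)\|Z\|_{\rm F}^2=\|Z\|_{\rm F}^2.$$

This proves (i).

#### 6.5.2 Proof of (ii)

Let $d=3$. For isotropic arguments, (6.13) reads

$$\psi(h)=\tfrac32\phi(b)+\mathcal D(M^{1/2}R\mid m).\tag{6.14}$$

Fix $m$, and choose coordinates in which $M=a\operatorname{diag}(r,1,1)$ with $r\ge1$. Let $q_j=\mathbb EU_{jj}$. By (G2), the numbers $q_j/2$ are the partial derivatives of a symmetric convex function of the diagonal of $M$. Hence $q_1\ge q_2=q_3$.

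Let $X_{il}$ be the posterior mean of the outer product of rows $i$ and $l$ of $R$. Since $\operatorname{Tr}X_{ii}=1$, we have $\mathbb EU_{ii}^2=\mathbb E\|X_{ii}\|_{\rm F}^2\ge1/3$. For $\{i,l,j\}=\{1,2,3\}$,

$$\mathbb E(U_{ii}U_{ll}+U_{il}U_{li})=\tfrac12\mathbb E\|X_{il}+X_{il}^\top\|_{\rm F}^2\ge0,\qquad U_{ii}U_{ll}-U_{il}U_{li}=U_{jj}.$$

Thus $\mathbb EU_{il}U_{li}\ge-q_j/2$.

Apply Lemma 6.2 to $V_0$, noting that $\|V_0\|_{\rm F}^2=\frac12\operatorname{Tr}M^2-\frac12\operatorname{Tr}(MUMU)$. With $B=\frac13\operatorname{Tr}M^2$ and $A=a(rq_1+2q_2)$, we obtain

$$A+\frac{A^2}{a(r+2)}\le B+\frac{a^2}2(q_1+2rq_2)\le B+\frac{a(1+2r)}{2(r+2)}A,$$

where the last step uses $q_1\ge q_2$. Substituting $A^2\ge B^2+2B(A-B)$ gives

$$(A-B)\Big(1+a\,\frac{4r^2-6r+5}{6(r+2)}\Big)\le a^3\,\frac{(r^2+2)(6r-1-2r^2)}{18(r+2)}.$$

The fraction on the left is at least $1/6$ for $r\ge1$. The fraction on the right is at most $0.26$, because

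$$4.68(r+2)-(r^2+2)(6r-1-2r^2)=2(r^2-1.5r-0.65)^2+3.1r^2-11.22r+10.515>0.$$

Hence $A-B\le0.26a^3/(1+a/6)$. If $a\ge3$, we have the better bound $A\le\operatorname{Tr}M\le B$.

Now put $h=x\omega$ and $\epsilon=bv$. Differentiating (6.14) gives $2x\frac d{dx}\psi(x\omega)\le3b\phi'(b)+\mathbb EA$. A direct computation shows that

$$3b\phi'(b)+\mathbb EB=a^2+\frac{2\rho ab+3vb^2}{1+\epsilon}+\frac{(3\rho+2\rho^2)b^2}{(1+\epsilon)^2}.$$

With $\epsilon$ replaced by zero, the right side would equal $3h^\top Kh=3x^2$. Let $\gamma=\beta/\alpha=\mu/(3\Gamma-\mu\rho)$, so that $\epsilon=\gamma va$. It follows that $2x\frac d{dx}\psi(x\omega)\le3x^2$ for all $x$, provided that for $a<3$,

$$\gamma v\,\frac{1+a/6}{1+\epsilon}\Big(2\rho\gamma+(3+2\rho^2)\gamma^2+\frac{(3\rho+2\rho^2)\gamma^2}{1+\epsilon}\Big)\ge0.26.$$

If $\Theta=1$ and $\sigma_1\ge2\sigma_2$, then $0\le\lambda\le\mu/2$, and (2.2) gives $1.09<\mu<1.23$. At and near such a point,

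$$\rho>0.521,\qquad\gamma>0.448,\qquad0.214<\gamma v<0.238.$$

For $a<3$, the left side of the required inequality is therefore at least $0.214\cdot0.875\cdot1.42>0.26$.

We conclude that $\psi(x\omega)\le\frac34x^2$. Lemma 6.3, applied to $X=\binom{\sqrt\alpha R_1}{\sqrt\beta t_1^\top}$ with side information $y_1$, gives (3.4) with $\kappa=1$.

#### 6.5.3 Proof of (iii)

Let $\theta=M^{1/2}R$ with $M$ fixed, and let $\theta',\theta''$ be independent copies. Let $\mathcal L$ be the likelihood ratio of $\theta+N$ to $N$. Under the law of $N$,

$$\mathbb E\mathcal L^2=\mathbb Ee^{\langle\theta,\theta'\rangle},\qquad\mathbb E\mathcal L^3=\mathbb Ee^{\langle\theta,\theta'\rangle+\langle\theta',\theta''\rangle+\langle\theta'',\theta\rangle}.$$

Since $\mathbb E\theta=0$, we also have $\mathbb E(\mathcal L-1)^4=O(\|M\|^4)$ for small $M$. Expanding $\mathcal L\log\mathcal L$ around $1$ gives

$$\mathcal D(\theta)=\tfrac14\mathbb E\langle\theta,\theta'\rangle^2+\tfrac1{12}\mathbb E\langle\theta,\theta'\rangle^3-\tfrac16\operatorname{Tr}(\operatorname{Cov}\theta)^3+O(\|M\|^4).$$

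Here $\operatorname{Cov}\theta=M\otimes I/3$. On $\mathrm{SO}(3)$, the only nonzero third moment of the diagonal entries is $\mathbb ER_{11}R_{22}R_{33}=1/6$, so $\mathbb E\langle\theta,\theta'\rangle^3=\det M$. Therefore

$$\mathcal D(\theta)=\frac{\operatorname{Tr}M^2}{12}+\frac{\det M}{12}-\frac{\operatorname{Tr}M^3}{54}+O(\|M\|^4).$$

By (G1), this error bound holds for large $M$ as well.

Substitute into (6.14), using $\mathbb E\|m\|^2=3\rho$, $\mathbb E\|m\|^4=15\rho^2$ and $\mathbb E\|m\|^6=105\rho^3$. This gives the expansion required in Lemma 3.3(ii), with

$$\frac{\psi_3(\omega)}{\alpha^3}=\frac1{36}-\rho\gamma\Big(\frac\gamma2+\frac{\rho\gamma}3-\frac1{12}\Big)-\gamma^3\Big(\frac12+\rho^2+\frac{4\rho^3}9\Big).\tag{6.15}$$

If $\Theta=1$ and $\sigma_1\le0.85\,\sigma_2$, then $\lambda\ge2.76\mu$, and (2.2) gives $\mu<0.7$. Hence $\rho<0.412$ and $\gamma<0.259$. The right side of (6.15) is then at least $1/36-0.009-0.013>0$. ∎
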